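# Minimax-energy motion camouflage in three dimensions needs no prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-optimal motion camouflage is normally computed from the target's future path. We prove that in three dimensions, over a fixed horizon, knowing this path does not lower the worst-case kinetic energy or control effort. For every class of targets defined by convex conditions on squared range, squared speed and squared acceleration, a schedule fixed in advance guarantees exactly as much as complete foreknowledge. We find the schedule explicitly in several cases. We also show that, for agents starting at rest with bounded accelerations, camouflage against a static point behind the pursuer costs no time in a short chase, but in a long one squares the capture time, up to constants.

## 1 Introduction

An insect can hide its own motion from another by staying on the line that joins the other insect to a fixed point. Its image then moves like that of a stationary object. Srinivasan and Davey [15] proposed this *motion camouflage* as an explanation of hoverfly flights, and it was later observed in dragonflies [12]. We call the concealed agent the shadower and the other agent the target.

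What is the least energy that a shadower needs when it does not know what the target will do? Anderson and McOwan [2] trained neural controllers to maintain camouflage, and Carey, Ford and Chahl [5] used linear quadratic control. Glendinning [9] described all camouflaged paths by a single scalar function $k(t)$. Carey and Srinivasan [6] minimized kinetic energy over $k$, and found that the optimal acceleration is orthogonal to the line of sight. To meet a prescribed interception time their method needs the target's path, and they identify this need for prediction as a general obstacle. They also point to the difficulty of keeping camouflage under a cap on acceleration.

Other work has allowed an unknown target without finding the least energy. Justh and Krishnaprasad [10], and with Reddy [14], gave high-gain laws that approach camouflage against a point at infinity. The game in which both agents use feedback is raised as a problem in [10]. Matychyn [11] gave explicit pursuer inputs for static point camouflage in a dynamic game.

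Optimal control has been taken further by Rañó [13], who included nonholonomic constraints, and by Gaspard [8]. In Gaspard's model the target follows a known route until it attempts to escape at a random time, and the resulting equations are solved numerically.

Here we solve the fixed-horizon energy problem against an adversarial target. We prove that the shadower loses nothing, in the worst case, by choosing the whole function $k(t)$ before the engagement starts (Theorem 1). The target may be limited by any convex conditions on its squared range, squared speed and squared acceleration. The nonlinear differential game therefore reduces to the minimization of a convex functional of one scalar function.

We then determine what camouflage costs a shadower that starts between the static point and the target.

- If the shadower's cost and the target's budget are both measured in kinetic energy, camouflage costs nothing (Theorem 2).
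- If both are measured in control effort, and the agents start at rest, it costs nothing up to an exact threshold. We also obtain the exact cost for all sufficiently long engagements (Theorem 3).
- Under hard caps on acceleration, again from rest, a long capture time is squared, up to constant factors (Theorem 4).

## 2 Background

Place the origin at the static point. Write $\mathbf x(t)$ for the target and $\mathbf y(t)$ for the shadower, with $0\le t\le T$. In Glendinning's description, camouflage means
$$\mathbf y(t)=k(t)\,\mathbf x(t).\tag{1}$$
We call $k$ a *schedule*. A shadower following a fixed schedule reacts to the target's present motion and makes no forecast.

Let $\mathcal X$ be the set of curves in the Sobolev space $H^2([0,T];\mathbb R^3)$ that have a given initial position and velocity and never pass through the origin. For constants $\alpha,\beta\ge0$, not both zero, put
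$$E[\mathbf y]=\int_0^T\big(\alpha|\dot{\mathbf y}|^2+\beta|\ddot{\mathbf y}|^2\big)\,dt,\qquad J(k,\mathbf x)=E[k\mathbf x].$$
The case $\beta=0$ is the kinetic energy cost of [6], and $\alpha=0$ is control effort. Set $n=1$ if $\beta=0$, and $n=2$ otherwise.

The permitted schedules form a nonempty closed convex set $\mathcal K\subset H^n[0,T]$. Its members share the same $k(0)$ and, if $n=2$, the same $\dot k(0)$. For example, we may require interception, $k(T)=1$, together with $k\le1$.

The *profile* of a target is the triple of functions
$$\pi(\mathbf x)=(\pi_0,\pi_1,\pi_2)=\big(|\mathbf x|^2,\ |\dot{\mathbf x}|^2,\ |\ddot{\mathbf x}|^2\big).$$
A *convex class* consists of all $\mathbf x\in\mathcal X$ whose profile lies in a given convex set. The curves themselves need not form a convex set. Any combination of the following conditions defines a convex class:

- upper or lower bounds, possibly varying with time, on the distance from the static point, on the speed, or on the magnitude of the acceleration;
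- budgets for kinetic energy or control effort;
- constant speed with a given bound on curvature, the model used in [10, 14].

## 3 Procedure

### 3.1 Camouflage with a finite static point

All inner products between $\mathbf x$, $\dot{\mathbf x}$ and $\ddot{\mathbf x}$ are linear in the profile, since
$$\mathbf x\cdot\dot{\mathbf x}=\tfrac12\dot\pi_0,\qquad \dot{\mathbf x}\cdot\ddot{\mathbf x}=\tfrac12\dot\pi_1,\qquad \mathbf x\cdot\ddot{\mathbf x}=\tfrac12\ddot\pi_0-\pi_1 .$$
Differentiating (1), we see that $J(k,\mathbf x)$ is linear in $\pi(\mathbf x)$ for each $k$.

The main step is to show that an average of profiles is again the profile of a curve in $\mathbb R^3$. It is classical that unrolling the cone over a curve gives a plane curve with the same range and speed (see, for example, [4]). We use the third dimension to preserve the acceleration as well.

**Lemma 1.** *Let $\Lambda$ be an $H^1$ curve in a Euclidean space. There is an $H^1$ curve $\ell$ in $\mathbb R^2$ with $|\ell|=|\Lambda|$ everywhere and $|\dot\ell|=|\dot\Lambda|$ almost everywhere. Its initial value can be any vector of length $|\Lambda(0)|$.*

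*Proof.* On each component of $\{\Lambda\ne0\}$, let $\vartheta$ be a primitive of the speed of $\Lambda/|\Lambda|$, and put $\ell=|\Lambda|(\cos\vartheta,\sin\vartheta)$. Both equalities hold there. Elsewhere put $\ell=0$.

For $s<t$ we have $|\ell(t)-\ell(s)|\le\int_s^t|\dot\Lambda|$. This is clear if $\Lambda$ has no zero in $[s,t]$. If it has one, then $|\Lambda(s)|+|\Lambda(t)|\le\int_s^t|\dot\Lambda|$. Hence $\ell\in H^1$. Both derivatives vanish almost everywhere on the common zero set. Finally, rotate $\ell$ to obtain the desired initial value. ∎

**Lemma 2.** *The set of profiles of curves in $\mathcal X$ is convex.*

*Proof.* Take finitely many $\mathbf x_i\in\mathcal X$, and weights $\theta_i\ge0$ with sum 1. The stacked curve $X=(\sqrt{\theta_i}\,\mathbf x_i)_i$ has profile $\sum\theta_i\pi(\mathbf x_i)$, but it lies in a space of higher dimension.

Put $r=|X|>0$ and $\Lambda=X\wedge\dot X$, so that $\dot\Lambda=X\wedge\ddot X$. Splitting into radial and transverse parts gives
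$$|\dot X|^2=\dot r^2+\frac{|\Lambda|^2}{r^2},\qquad |\ddot X|^2=\Big(\ddot r-\frac{|\Lambda|^2}{r^3}\Big)^2+\frac{|\dot\Lambda|^2}{r^2}.\tag{2}$$

Take $\ell=(\ell_1,\ell_2)$ from Lemma 1. Define an orthonormal frame in $\mathbb R^3$, of Bishop's type [3], by
$$\dot{\mathbf e}=\frac{\ell_1\mathbf n_1+\ell_2\mathbf n_2}{r^2},\qquad \dot{\mathbf n}_1=-\frac{\ell_1}{r^2}\mathbf e,\qquad \dot{\mathbf n}_2=-\frac{\ell_2}{r^2}\mathbf e .$$
The curve $\mathbf x=r\mathbf e$ is in $H^2$ and never vanishes. Its derivatives are
$$\dot{\mathbf x}=\dot r\,\mathbf e+\frac{\ell_1\mathbf n_1+\ell_2\mathbf n_2}{r},\qquad
\ddot{\mathbf x}=\Big(\ddot r-\frac{|\ell|^2}{r^3}\Big)\mathbf e+\frac{\dot\ell_1\mathbf n_1+\dot\ell_2\mathbf n_2}{r}.$$
By (2), it has the same profile as $X$.

The $\mathbf x_i$ share their initial data. So $r(0)$, $\dot r(0)$ and $|\Lambda(0)|/r(0)$ are their common initial range, radial velocity and transverse speed. A suitable choice of the initial frame and of $\ell(0)$ therefore puts $\mathbf x$ in $\mathcal X$. ∎

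Lemma 2 is false in the plane. The average of the profiles of $(\cos t,\sin t)$ and $(1,t)$ requires position, velocity and acceleration to be linearly independent near $t=0$.

**Theorem 1.**

*(a) Let $\Psi$ be a convex function of the profile, with values in $(-\infty,+\infty]$. Suppose that for each $\mathbf x\in\mathcal X$ there is a $k\in\mathcal K$ with $J(k,\mathbf x)\le\Psi(\pi(\mathbf x))$. Then a single $k^*\in\mathcal K$ satisfies this inequality for all $\mathbf x\in\mathcal X$.*

*(b) For every nonempty convex class $\mathcal C$,*
$$\min_{k\in\mathcal K}\ \sup_{\mathbf x\in\mathcal C}J(k,\mathbf x)\;=\;\sup_{\mathbf x\in\mathcal C}\ \min_{k\in\mathcal K}J(k,\mathbf x)\;=:\;V.\tag{3}$$

*Proof.* With Lemma 2 in hand, we can use a minimax argument of Fan's type [7].

For fixed $\mathbf x$, the function $J(\cdot,\mathbf x)$ is convex and continuous on $\mathcal K$. Its sublevel sets are bounded. Indeed, $J$ and the initial data bound $\mathbf y=k\mathbf x$ in $H^n$, and $k=\mathbf y\cdot\mathbf x/|\mathbf x|^2$. These sets are therefore weakly compact. To prove (a), it suffices to satisfy the inequality simultaneously for finitely many targets $\mathbf x_i$, each with $\Psi_i=\Psi(\pi(\mathbf x_i))$ finite.

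Let
$$\lambda=\min_{k\in\mathcal K}\max_i\big(J(k,\mathbf x_i)-\Psi_i\big),$$
where the minimum is attained by weak compactness. Consider the vectors $(c_i)$ for which some $k\in\mathcal K$ has $c_i\ge J(k,\mathbf x_i)-\Psi_i$ for all $i$. They form a convex set that misses the open orthant $\{c_i<\lambda\text{ for all }i\}$. A separating hyperplane gives weights $\theta_i\ge0$, with sum 1, such that
$$\sum_i\theta_i\big(J(k,\mathbf x_i)-\Psi_i\big)\ge\lambda\qquad\text{for all }k\in\mathcal K.$$

By Lemma 2, some $\mathbf x\in\mathcal X$ has profile $\sum\theta_i\pi(\mathbf x_i)$. Since $J$ is linear in the profile and $\Psi$ is convex, $J(k,\mathbf x)-\Psi(\pi(\mathbf x))\ge\lambda$ for all $k$. The hypothesis, applied to this $\mathbf x$, gives $\lambda\le0$. This proves (a).

In (b), the left side is always at least the right side. For the reverse inequality, apply (a) with $\Psi$ equal to the right side on the profiles of $\mathcal C$, and to $+\infty$ elsewhere. ∎

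The left side of (3) is the guarantee of a shadower that announces its schedule first. The right side is the guarantee of one that is told the entire target path. Every feedback version of the game lies between these two, so every version has value $V$, and $k^*$ is optimal in each.

If a target $\mathbf x^*$ attains the supremum on the right, then $J(k^*,\mathbf x^*)\le V=\min_kJ(k,\mathbf x^*)$. In that case the known-path optimum against this one target is optimal against the whole class.

### 3.2 Camouflage at infinity

For a static point at infinity the constraint is $\mathbf y=\mathbf x-k(t)\mathbf e$, with $\mathbf e$ a fixed unit vector. Targets need no longer avoid the origin. We take $J=E[\mathbf x-k\mathbf e]$, and define the profile to be $(\mathbf e\cdot\mathbf x,|\dot{\mathbf x}|^2,|\ddot{\mathbf x}|^2)$.

Theorem 1 holds with these definitions. The cost is affine in the profile, and is convex and continuous in $k$ with bounded sublevel sets. So only Lemma 2 needs a new proof.

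Put $z=\sum\theta_i\,\mathbf e\cdot\mathbf x_i$ and $\Lambda=\big(\sqrt{\theta_i}(\dot{\mathbf x}_i-\dot z\mathbf e)\big)_i$. Then
$$\dot z^2+|\Lambda|^2=\sum\theta_i|\dot{\mathbf x}_i|^2,\qquad \ddot z^2+|\dot\Lambda|^2=\sum\theta_i|\ddot{\mathbf x}_i|^2 .$$
Take $\ell$ from Lemma 1 in the plane orthogonal to $\mathbf e$, starting at the common transverse velocity. The curve with the common initial position and with velocity $\dot z\mathbf e+\ell$ has the averaged profile.

## 4 Examples of optimal schedules

From now on the static point is finite. The target starts at $R\mathbf e_1$ and the shadower at $\rho\mathbf e_1$, where $0\le\rho<R$. Their separation is $d=R-\rho$.

In this section $\mathcal C$ is the class $E[\mathbf x]\le B^2$, with $B>0$. The set $\mathcal K$ is defined by $k(0)=\rho/R$, $k(T)=1$ and $k\le1$. When $n=2$, both agents start at rest. Primes denote time derivatives of scalar functions.

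Let $\langle\cdot,\cdot\rangle$ be the bilinear form of $E$. Let $H_0$ consist of the scalar functions $\zeta\in H^n$ with $\zeta(0)=0$ and, if $n=2$, $\zeta'(0)=0$. We use the standard test for the maximum of a quadratic function on a ball.

**Lemma 3.** *Let $x\in R+H_0$ have $E[x]=B^2$, let $k\in\mathcal K$, and put $y=kx$. Suppose that, for some $\gamma>0$ and all $\zeta\in H_0$,*
$$\text{(i)}\ \ \langle y,k\zeta\rangle=\gamma^2\langle x,\zeta\rangle,\qquad\qquad\text{(ii)}\ \ E[k\zeta]\le\gamma^2E[\zeta].$$
*Then $J(k,\mathbf x)\le E[y]$ for every $\mathbf x\in\mathcal C$.*

*Proof.* Write $\mathbf x=x\mathbf e_1+\boldsymbol\zeta$. The components of $\boldsymbol\zeta$ lie in $H_0$. By (i),
$$E[k\mathbf x]-\gamma^2E[\mathbf x]=E[y]-\gamma^2B^2+E[k\boldsymbol\zeta]-\gamma^2E[\boldsymbol\zeta].$$
Now use (ii) and $E[\mathbf x]\le B^2$. ∎

Condition (ii) bounds a multiplier norm on a Sobolev space. For $n=1$, interpolation under such a bound is the subject of Agler's Nevanlinna–Pick theorem [1], and the next example is an elementary relative of its two-point case.

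### 4.1 Camouflage against a target with limited kinetic energy

Take $\alpha=1$ and $\beta=0$. The target can travel at most $L=B\sqrt T$. Put $\mu=1+d/L$.

**Theorem 2.** *For any initial target velocity, $V=\mu^2B^2$, which is also the value without camouflage. An optimal schedule is*
$$k(t)=\frac{\rho+\mu Lt/T}{R+Lt/T}.$$

*Proof.* Let $y$ be the numerator and $x$ the denominator. The radial flight $x\mathbf e_1$ is an $H^1$ limit of members of $\mathcal C$. So no pursuer can guarantee less than $(L+d)^2/T=\mu^2B^2=E[y]$.

Condition (i) holds with $\gamma^2=\mu$, because $y'=\mu x'$ is constant and $k(T)=1$. For (ii), write $\zeta=x\phi$ and $P=\mu x^2-y^2>0$. Then
$$\mu E[\zeta]-E[k\zeta]=\int_0^TP\phi'^2+\tfrac12P'(T)\phi(T)^2 .$$
This is nonnegative, since $P'=2\mu x'(x-y)$ vanishes at $T$. ∎

### 4.2 Camouflage against a target with limited control effort

Take $\alpha=0$ and $\beta=1$. The target's greatest displacement is now $L=BT^{3/2}/\sqrt3$, and again we put $\mu=1+d/L$. By a change of time unit, $V/B^2$ depends only on $R$, $\rho$ and $L$.

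Without camouflage the value is $\mu^2B^2$. Radial flight forces this effort. The shadower achieves it by copying the target's acceleration and adding the cheapest correction that closes the gap $d$. That strategy is camouflaged at infinity.

To state the result for a finite static point, define on $[0,1]$
$$p=\tfrac12(3t^2-t^3),\qquad q=2p'^2+4(1-p)p'',$$
and set
$$\frac1{m_*}=\sup_{\psi}\frac{\int_0^1\big(q\psi^2-p(2-p)\psi'^2\big)}{\int_0^1\psi'^2},\tag{4}$$
where $\psi$ ranges over nonzero $H^1$ functions with $\psi(0)=0$. The choice $\psi=t$ gives $1/m_*\ge89/70$. The bound $\psi(t)^2\le t\int\psi'^2$ gives $1/m_*\le\int tq=59/20$. Thus $1/3<m_*<4/5$.

**Theorem 3.** *Let both agents start at rest.*

*(a) $V=\mu^2B^2$ if and only if*
$$m:=\frac{\mu Ld}{\mu R^2-\rho^2}\le m_* .$$
*In that case the optimal schedule is $k=\big(\rho+\mu Lp(t/T)\big)/\big(R+Lp(t/T)\big)$.*

*(b) Fix $R$ and $\rho$. For all sufficiently large $L$,*
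$$\frac V{B^2}=\max_{(R/L)^{2/3}\le\sigma<1}\left\{\frac{\rho^2}{L^2\sigma^3}+\left(\sqrt{1-\frac{R^2}{L^2\sigma^3}}+\frac{3d}{L\sigma\sqrt{4-\sigma}}\right)^2\right\},\tag{5}$$
*and an optimal schedule is a ratio of two cubic splines with one knot. As $L\to\infty$,*
$$\frac{\sqrt V}{B}-1\sim\frac d{\sqrt{(R+\rho)L}} .\tag{6}$$

Since $m$ increases with $L$, part (a) is a threshold on the target's reach. The margin (6) should be compared with the margin $d/L$ needed without camouflage.

Both parts use an identity that is checked by differentiation. If $u$ and $w$ are polynomials of degree at most three, then
$$(u\phi)''(w\phi)''=uw\,\phi''^2+2N\phi'^2+\Gamma',\tag{7}$$
where
$$N=u'w'-uw''-u''w,$$
$$\Gamma=(uw)'\phi'^2+(uw''+u''w)\phi\phi'+\tfrac12(u'w''+u''w'-uw'''-u'''w)\phi^2 .$$
We mainly apply it with $u=\gamma x+y$ and $w=\gamma x-y$. Wherever $y'''=\gamma^2x'''$, we then have
$$-N'=uw'''+u'''w=2\gamma^2x'''(x-y).\tag{8}$$

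*Proof of (a).* Take $T=1$, and put $x=R+Lp$, $y=\rho+\mu Lp$, $k=y/x$ and $\gamma^2=\mu$. Then $k\in\mathcal K$ and $E[y]=\mu^2B^2$. Since $\langle p,\zeta\rangle=3\zeta(1)$ for $\zeta\in H_0$, condition (i) holds.

Write $\zeta=x\phi$, so that $\gamma^2E[\zeta]-E[k\zeta]=\int(u\phi)''(w\phi)''$. Direct calculation gives
$$uw=(\mu R^2-\rho^2)+\mu Ld\,p(2-p),\qquad 2N=-\mu Ld\,q .$$
We have $\Gamma(0)=0$ because $\phi\in H_0$. We have $\Gamma(1)=0$ because $(uw)'$, $u''$, $w''$ and the expression (8) all vanish there. With $\psi=\phi'$, condition (ii) therefore becomes
$$\int_0^1\big(1+mp(2-p)\big)\psi'^2\ \ge\ m\int_0^1q\psi^2 .$$
By (4), this holds for all $\psi$ exactly when $m\le m_*$. Lemma 3 gives sufficiency.

Conversely, suppose that $V=\mu^2B^2$. The schedule supplied by Theorem 1 must then achieve the unconstrained minimum against $x\mathbf e_1$. That minimizer is unique, so the schedule is $y/x$. For $\zeta\in H_0$ with $E[\zeta]=B^2$, the target
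$$\big(R+\sqrt{1-\epsilon^2}\,Lp\big)\mathbf e_1+\epsilon\zeta\,\mathbf e_2$$
lies in $\mathcal C$. By (i), it costs the shadower
$$\mu^2B^2+\epsilon^2\big(E[k\zeta]-\gamma^2B^2\big)+O(\epsilon^4).$$
Hence (ii) holds, and $m\le m_*$. ∎

*Proof of (b).* The critical manoeuvre is a dive through the static point. Choose the time unit so that the passage occurs at $t=1$. Write $T=1+S$ and $s=t-1$.

**Step 1: the lower bound.** Define two $C^2$ cubic splines:

| | $0\le t\le1$ | $1\le t\le T$ |
|---|---|---|
| $g$ | $1-\frac32t^2+\frac12t^3$ | $-\frac32s$ |
| $j$ | $t^3-t^2$ | $s+2s^2-\frac{2s^3}{3S}$ |

They satisfy $E[g]=3$, $\langle g,j\rangle=0$ and $E[j]=M:=\frac43(4S+3)$. Each linear combination $f$ has $f'(0)=f(1)=f''(T)=0$. Integration by parts gives
$$\langle f,\zeta\rangle=[f''']\,\zeta(1)-f'''(T)\,\zeta(T)\qquad(\zeta\in H_0),\tag{9}$$
where $[f''']$ is the jump at $t=1$.

Let $x=Rg-aj$, where $a\ge0$ and $B^2=3R^2+Ma^2$. The curve $x\mathbf e_1$ is an $H^2$ limit of members of $\mathcal C$, obtained by slightly rotating the displacement $(x-R)\mathbf e_1$. The left side of (3) therefore gives $V\ge\inf_kE[kx]$.

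For every schedule, $kx$ starts at rest at $\rho$, vanishes at $t=1$, and equals $x(T)$ at $T$. By (9), the cheapest function with these properties is
$$y=\rho g-bj,\qquad b=a+6d/M .$$
Hence
$$V\ge E[y]=3\rho^2+Mb^2.\tag{10}$$
With $\sigma=1/T$ and $B^2=3L^2\sigma^3$, the right side divided by $B^2$ is the expression in braces in (5). It remains to obtain equality in (10) for one $\sigma$.

**Step 2: the schedule.** Let $\chi=-j/g$. It equals $2t^2/(2+2t-t^2)$ on $[0,1]$, and $\frac23\big(1+2s-\frac{2s^2}{3S}\big)$ afterwards. It is increasing, has a Lipschitz derivative, and satisfies $\chi(0)=\chi'(0)=0$. So
$$k=\frac yx=\frac{\rho+b\chi}{R+a\chi}$$
belongs to $\mathcal K$ and increases from $\rho/R$ to 1.

By (9), condition (i) holds if $\gamma^2=b/a$ and $y'(1)[y''']=\gamma^2x'(1)[x''']$. Put $c=6+4/S$. Then $x'(1)=-(\frac32R+a)$ and $[x''']=ca-3R$, with similar formulas for $y$. The second requirement becomes
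$$\frac92\Big(\frac{R^2}a-\frac{\rho^2}b\Big)=d\Big(6+\frac6S-\frac{6c}M\Big).\tag{11}$$
The left side decreases strictly from $\infty$ to $0$ as $a$ increases. For large $S$, equation (11) thus has a unique positive root $a$. This root is continuous in $S$ and tends to $\frac34(R+\rho)$.

We now regard $S$ as the parameter, and let this root determine $B$. Then
$$B^2\sim3S(R+\rho)^2,\qquad L\sim(R+\rho)S^2,\qquad E[y]-B^2\to6d(R+\rho).\tag{12}$$
By continuity, every sufficiently large $L$ arises in this way. Once (ii) is proved, Lemma 3 gives equality in (10), and (12) gives (6).

**Step 3: reducing (ii) to a fixed interval.** We have
$$u=(\gamma R+\rho)g-(\gamma a+b)j,\qquad w=(\gamma R-\rho)g+(b-\gamma a)j .$$
Put $\xi=(\gamma+k)\zeta$ and $\omega=w/u=(\gamma-k)/(\gamma+k)$. Condition (ii) reads
$$\int_0^T\xi''(\omega\xi)''\ge0\qquad(\xi\in H_0).\tag{13}$$

On $(1,T]$ both $u$ and $w$ are negative, because $x<0$ and $0\le k\le1<\gamma$. Also $u'(1)<0$ and $u'(T)<0$. Since $b-\gamma a\sim9d/(16S)$ and $j'(T)=1+2S$, we find $w'(1)\to-\frac32d$ and $w'(T)\to-\frac38d$.

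At both ends of $[1,T]$ we have $N=u'w'$, which is therefore positive for large $S$. By (8), $N$ is monotone on this interval, so it is positive throughout. Moreover $\Gamma(T)=(uw)'(T)\phi'(T)^2\ge0$. Applying (7) on $[12,T]$ with $\xi=u\phi$ gives
$$\int_0^T\xi''(\omega\xi)''\ \ge\ Q_S(\xi):=\int_0^{12}\xi''(\omega\xi)''-\Gamma(12).$$

Divide $u$ by $R+\rho$ and $w$ by $d/2$. This only multiplies the forms by a positive constant. As $S\to\infty$, the cubic pieces of $u$ and $w$ converge coefficientwise. Writing $U=1+t+t^2$ and $W=2+2t-t^2$, the limits are
$$(u,w)=(1-t)\,(U,W)\ \text{ on }[0,1],\qquad (u,w)=-3(t-1)\,(t,1)\ \text{ on }[1,12].$$
After cancelling the common factor $t-1$, we see that $\omega$ converges in $W^{2,\infty}[0,12]$. Its limit is $W/U$ on $[0,1]$ and $1/t$ on $[1,12]$. So the forms $Q_S$ converge in norm on $H^2[0,12]$. It is enough to prove that their limit $Q_\infty$ is coercive on functions with $\xi(0)=\xi'(0)=0$.

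**Step 4: coercivity.** Write $\xi=U\eta$ on $[0,1]$ and $\xi=tf$ on $[1,12]$. Then $\eta(0)=\eta'(0)=0$, $f(1)=3\eta(1)$ and $f'(1)=3\eta'(1)$. For each of the pairs $(U,W)$ and $(t,1)$, the coefficient $N$ vanishes identically. So (7) gives
$$\int_0^1\xi''(\omega\xi)''=\int_0^1UW\eta''^2+9\eta'(1)^2-3\eta(1)^2,$$
$$\int_1^{12}\xi''(\omega\xi)''=\int_1^{12}tf''^2+f'(12)^2-f'(1)^2 .$$
For the limiting pair $(u,w)$ and $t>1$,
$$\Gamma=f'^2+\frac{2t}{(t-1)^3}\big((t-1)f'-f\big)^2 .$$
Combining these three formulas,
$$Q_\infty=\int_0^1UW\eta''^2-3\eta(1)^2+\int_1^{12}tf''^2-\frac{24}{1331}\Big(\int_1^{12}(t-1)f''-3\eta(1)\Big)^2 .$$

Let $I_1=\int_0^1\eta''^2$ and $I_2=\int_1^{12}tf''^2$. We have $UW\ge2$ on $[0,1]$ and $3\eta(1)^2\le I_1$. Also
$$\int_1^{12}\frac{(t-1)^2}t\,dt=49.5+\ln12<52 .$$
By the Cauchy–Schwarz inequality, the last square in $Q_\infty$ is at most $55(I_1+I_2)$. Therefore
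$$Q_\infty\ge\Big(1-\frac{24\cdot55}{1331}\Big)(I_1+I_2)=\frac{I_1+I_2}{121}.$$
On the functions considered, $I_1+I_2$ is equivalent to the squared $H^2[0,12]$ norm of $\xi$. This proves (13) for all large $S$. ∎

## 5 Possible Applications

A fixed schedule is a guidance law with precomputed gains:
$$\ddot{\mathbf y}=k\ddot{\mathbf x}+2\dot k\dot{\mathbf x}+\ddot k\mathbf x.\tag{14}$$
Its transverse component is the augmented proportional navigation law of [6]. Theorem 1 shows that, for worst-case energy, no adaptive choice of these gains can improve on the best precomputed one.

### 5.1 Guidance under a cap on acceleration

The dive in Theorem 3 passes close to the shadower, which has to wait until time $T$ to intercept. One might suspect that the cost of camouflage comes only from this deadline. We now show that it persists when the chase ends at first contact.

Let both agents start at rest, placed as in Section 4, and suppose that
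$$|\ddot{\mathbf x}|\le A,\qquad|\ddot{\mathbf y}|\le\mu A,$$
where $\mu$ is now a given ratio. If $\mu\le1$ the target escapes by radial flight, so let $\mu>1$. Put
$$T_0=\sqrt{\frac{2d}{(\mu-1)A}},\qquad\tau=\sqrt{\frac{2R}A}.$$
Here $T_0$ is the least guaranteed capture time without camouflage. Radial flight forces it, and camouflage at infinity achieves it. The time $\tau$ is what the target would need to reach the static point.

Let $T_c$ be the infimum of the capture times that can be guaranteed while keeping (1) exactly until contact.

**Theorem 4.** *If $T_0\le\tau/\sqrt3$, then $T_c=T_0$. Otherwise*
$$0.47\,\frac{T_0^2}\tau\ \le\ T_c\ \le\ \frac{3T_0^2}{2\tau}+\frac\tau2\ \le\ 3\,\frac{T_0^2}\tau .$$
*The upper bounds are achieved by fixed schedules. The lower bounds hold even if the shadower knows the target's path.*

*Proof.* Choose units with $R=1$ and $A=2$, so that $\tau=1$. Put $h=\mu-k$ and $h_0=h(0)$. Then $k=1$ exactly when $h_0/h=1+T_0^2$.

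*Upper bounds.* For a constant $r\ge1$, consider $h=h_0r/(r+t^2)$. While $t^2\le r/3$, the functions $k$, $\dot k$ and $\ddot k$ are nonnegative. Since $|\dot{\mathbf x}|\le2t$ and $|\mathbf x|\le r+t^2$, equation (14) gives
$$|\ddot{\mathbf y}|\le\frac{d^2}{dt^2}\big(k\,(r+t^2)\big)=2\mu .$$
With $r=1$ this schedule captures by time $T_0$, provided that $T_0^2\le1/3$. As $T_c\ge T_0$, the first claim follows.

Otherwise use $r=3$ until $t=1$, and then continue with
$$h=\frac{3h_0}{2(1+t)} .$$
The two pieces agree in value and slope. On the second piece, (14) becomes
$$\ddot{\mathbf y}=k\ddot{\mathbf x}+\frac{2h}{(1+t)^2}\big((1+t)\dot{\mathbf x}-\mathbf x\big).$$
The vector $(1+t)\dot{\mathbf x}-\mathbf x$ has length 1 at $t=0$ and derivative $(1+t)\ddot{\mathbf x}$. Its length is therefore at most $(1+t)^2$, and $|\ddot{\mathbf y}|\le2k+2h=2\mu$. The schedule reaches $k=1$ at $t=\frac12+\frac32T_0^2$.

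*Lower bound.* Put $\mathbf z=\mu\mathbf x-\mathbf y=h\mathbf x$. Whenever $\ddot{\mathbf x}=2\mathbf e$ for a fixed unit vector $\mathbf e$,
$$\mathbf e\cdot\ddot{\mathbf z}=2\mu-\mathbf e\cdot\ddot{\mathbf y}\ge0 .$$
So $\mathbf e\cdot\mathbf z$ lies above its tangent lines.

Choose plane coordinates in which $\mathbf x(0)=(\frac35,\frac45)$. The target first takes $\mathbf e=(1,0)$, until $t_1=1/\sqrt5$. The tangent line at $t=0$ gives $h\cdot(\frac35+t^2)\ge\frac35h_0$. Hence
$$h_0/h\le1+\tfrac53t^2\qquad(0\le t\le t_1),$$
and in particular $h(t_1)\ge\frac34h_0$.

At time $t_1$ the target is at $(\frac45,\frac45)$. From then on it takes $\mathbf e=(1,-1)/\sqrt2$. With $s=t-t_1$ and $\nu=\sqrt{2/5}$, we have $\mathbf e\cdot\mathbf x=\nu s+s^2$. The tangent line at $t_1$ gives $h\cdot(\nu s+s^2)\ge h(t_1)\nu s$. Hence
$$h_0/h\le\tfrac43(1+s/\nu)\qquad(t\ge t_1).$$

On both legs, $h_0/h\le1+4t/(3\nu)$. This target never meets the origin, so contact requires $k=1$. Contact therefore cannot occur before $\frac34\nu T_0^2>0.47\,T_0^2$. ∎

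For agents starting in this way, any advantage in acceleration suffices for an exactly camouflaged capture. As the advantage $\mu-1$ tends to zero, however, the capture time grows like $(\mu-1)^{-1}$ with a finite static point, and only like $(\mu-1)^{-1/2}$ with the point at infinity. This suggests that the choice of static point matters most between closely matched animals, such as conspecifics.

## 6 Conclusion

Over a fixed horizon and against any convex class of targets in three dimensions, the least guaranteed energy of motion camouflage is achieved without predicting the target. The reason is that any random choice among finitely many target paths has the same mean cost, for every schedule, as a single path in space.

The result concerns the worst case, and foreknowledge can still save energy against a particular path. We have assumed exact, undelayed sensing of the target's present motion. For control effort, Theorem 1 characterizes the value between the two regimes of Theorem 3, but we have no closed formula there. The sharp constant in Theorem 4 also remains open.
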